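# The Range of Hypo-Elliptic Graph Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypo-elliptic graph diffusion describes a labelled graph by the expected signature of a $k$-step random walk, truncated at tensor degree $M$. It was proposed as a tool for long-range reasoning, and we determine how far it can see. We consider simple random walks on undirected graphs, attributes in the unit $\ell_1$ ball of $\mathbb R^d$, mean pooling, and linear functionals that are bounded by one on every attribute sequence. If two graphs of bounded average degree have the same radius-$R$ neighbourhoods, such a functional can separate them by a constant margin only if $kM\log(d+1)=\Omega(R^2)$, however large the graphs are. Conversely, once $k$ and $M$ exceed a large absolute constant, we construct graphs of maximum degree three on which time-parametrized features reach $R=\Omega(\min\{k,\sqrt{kM\log(d+1)}\})$. In this setting the range is therefore determined up to constant factors.

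## 1 Introduction

Toth, Lee, Hacker and Oberhauser [14] describe the neighbourhood of a node by averaging a tensor-valued summary of the random walks that start there. Their Theorem 2 shows that the pooled, untruncated, time-parametrized summary determines the law of the attributes along the walk. Their experiments suggest that a few tensor degrees already capture long-range dependencies.

A walk of length $k$ can travel $k$ hops, but a bounded feature of low degree need not detect structure at that distance. We ask for the largest $R$ at which such a feature can clearly separate two graphs with identical radius-$R$ neighbourhoods. Two mechanisms determine the answer.

**Chebyshev Expansions.** The $k$-th power of a reversible transition matrix is close in operator norm to a polynomial of degree about $\sqrt k$. This holds even on tree-like graphs, where the walker moves at linear speed. We extend this approximation to bounded signature functionals, with a loss that is exponential in $M$ but independent of $k$ and of the graph.

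**Hidden Linear States.** Suppose the attributes are linear measurements of a hidden vector. We arrange that an entire ball reveals only slightly more about this vector than a path of comparable length does. A walker can then collect more independent measurements than a ball contains, and this can be detected from a few sampled times.

The two mechanisms meet at $R\asymp\sqrt{kM\log(d+1)}$. The space of degree-$M$ features has dimension about $(d+1)^M$, so the squared range is the walk length times the logarithm of the number of features.

**Related Work.** The problem radius of a task was introduced in [1], and [2] measures range through derivatives. The closest result on graph networks is due to Bianchi [5], who shows that positive linear diffusions need about $R^2$ updates to reach range $R$ on graphs where the walk is diffusive. We allow signed, nonlinear functionals of the whole trajectory and assume nothing about the speed of the walk.

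The closest mathematical result is the Carne–Varopoulos inequality [6, 15]. On bounded-degree graphs with $n\ge k$ nodes it bounds the range by $O(\sqrt{k\log n})$, which says nothing once $n$ is exponential in $k$. Our proof uses Carne's Chebyshev identity, whose truncation is a standard algorithmic tool [12]. The new ingredient is a bound on the coefficients of signature functionals that does not depend on $k$. No such bound holds for general polynomials of fixed degree at least two [7]. We prove it with classical Riesz products and the quasisymmetric structure of discrete signatures (compare [8]).

Our example is an instance of distinguishing sceneries along a random walk [4]. It uses two familiar devices: free products inside $SL_2$ of a polynomial ring [13], and trees with subdivided edges (compare the examples of fast walks in [3]).

**Contribution and Outline.**

- Section 2 defines the range of bounded, mean-pooled features on graphs of maximum degree three. Theorem 1 determines its order for large $k$ and $M$, jointly in $k$, $M$, $d$ and the number of nodes $n\ge k$.
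- Section 3 gives the coefficient bound (Theorem 2) and the resulting locality estimate (Theorem 3), with consequences for low-rank functionals and stacked layers.
- Section 4 gives the matching example (Theorem 5).

All proofs are in the appendices.

## 2 Bounded Functionals and Their Range

**Sequence Features.** Let $K=\{x\in\mathbb R^d:\|x\|_1\le1\}$, and let $\tau$ be an additional basis vector representing time. The time-parametrized feature map of [14] sends $\mathbf x=(x_0,\dots,x_k)$ to
$$
\tilde\varphi(\mathbf x)=e^{x_0}\,e^{\tau+x_1-x_0}\cdots e^{\tau+x_k-x_{k-1}},
$$
where products and exponentials are taken in the tensor algebra over $\mathbb R\tau\oplus\mathbb R^d$. If a linear functional $\boldsymbol\ell$ vanishes above tensor degree $M\ge 1$, then
$$
F_{\boldsymbol\ell}(\mathbf x)=\langle\boldsymbol\ell,\tilde\varphi(\mathbf x)\rangle
$$
is a polynomial of degree at most $M$ in $d(k+1)$ variables. Features without time parametrization correspond to functionals that ignore $\tau$.

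**Node Features and Graph Features.** Graphs are finite and undirected, have no isolated nodes, and carry attributes $f:\mathcal V\to K$. Let $(B_j)$ be the simple random walk from a uniform node, $P$ its transition matrix, and $L_j=f(B_j)$. The features are
$$
\Phi(i)=\mathbb E[\tilde\varphi(L_0,\dots,L_k)\mid B_0=i],\qquad
\Psi(\mathcal G)=\frac1{|\mathcal V|}\sum_i\Phi(i).
$$
We write $\pi$ for the probability measure proportional to degree and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.

**Normalization.** Any nonzero difference can be enlarged by rescaling $\boldsymbol\ell$, so margins require a normalization. We call $\boldsymbol\ell$ *normalized* if $|F_{\boldsymbol\ell}|\le1$ on $K^{k+1}$. The functional may depend on $k$, and its rank is unrestricted.

**Range.** Two graphs are *$R$-equivalent* if some bijection between their nodes preserves the isomorphism type of the rooted, labelled, induced ball of radius $R$. An $R$-layer message passing network with any permutation-invariant readout gives the same output on both.

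Let $\operatorname{Range}(k,M,d,n)$ be the largest $R$ for which there are $R$-equivalent connected graphs $\mathcal G,\mathcal G'$, with at most $n$ nodes and degrees at most three, and a normalized $\boldsymbol\ell$ of degree at most $M$ such that
$$
|\langle\boldsymbol\ell,\Psi(\mathcal G)-\Psi(\mathcal G')\rangle|\ge1 .
$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $M\ge C$ and $n\ge k\ge C$,*
$$
c\le\frac{\operatorname{Range}(k,M,d,n)}{\sqrt{k\,\min\{k,\ M\log(d+1),\ \log n\}}}\le C .
$$

For fixed $M$ and $d$, the range is thus of order $\sqrt k$. A range proportional to $k$ is possible, but only when $M\log(d+1)$ is at least proportional to $k$ and the graphs are exponentially large.

## 3 Locality of Hypo-Elliptic Diffusions

**Coefficients.** We first show that a bounded signature functional cannot hide much cancellation among its monomials.

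**Theorem 2.** *If $\boldsymbol\ell$ is normalized of degree at most $M$ and $F_{\boldsymbol\ell}(\mathbf x)=\sum_\alpha c_\alpha\mathbf x^\alpha$, then*
$$
\sum_\alpha|c_\alpha|\le(2^{18}d^2)^M .
$$

**Shortening the Walk.** A monomial inspects the walk at no more than $M$ times. Between these times the walk is an ordinary diffusion, which a Chebyshev expansion can shorten.

**Theorem 3.** *Let $\boldsymbol\ell$ be normalized of degree at most $M$, and let $R\in\mathbb N$. There is a polynomial $F_R(x_0,\dots,x_R)$ such that, on every graph with attributes in $[-1,1]^d$,*
$$
\big\|\langle\boldsymbol\ell,\Phi(\cdot)\rangle-\mathbb E[F_R(L_0,\dots,L_R)\mid B_0=\cdot\,]\big\|_\pi\le(2^{19}d^2)^M e^{-R^2/2k}. \tag{1}
$$
*If $\mathcal G,\mathcal G'$ have average degree at most $\Delta$ and induce the same law of $(L_0,\dots,L_R)$, as $R$-equivalent graphs do, then*
$$
|\langle\boldsymbol\ell,\Psi(\mathcal G)-\Psi(\mathcal G')\rangle|\le2\sqrt\Delta\,(2^{19}d^2)^M e^{-R^2/2k}. \tag{2}
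$$

**Low-Rank Functionals.** The algorithm of [14] evaluates combinations of $r$ rank-one functionals, each built from $M$ vectors. Such a functional sees the attributes only through a linear map onto a space of dimension at most $rM$. By Auerbach's lemma, in suitable coordinates the image of $K$ contains the unit $\ell_1$ ball and lies in the unit cube. Theorem 3 therefore holds for it with $d$ replaced by $\min\{d,rM\}$.

**Stacked Layers.** Call a *layer* any update $f(i)\mapsto\sigma(\langle\boldsymbol\ell^1,\Phi(i)\rangle,\dots,\langle\boldsymbol\ell^d,\Phi(i)\rangle)$, where the $\boldsymbol\ell^a$ are normalized of degree at most $M$ and $\sigma:\mathbb R^d\to K$ is $1$-Lipschitz for the Euclidean norm.

**Corollary 4.** *On $JR$-equivalent graphs of average degree at most $\Delta$, the mean-pooled outputs of a stack of $J$ layers differ in norm by at most $4\sqrt\Delta\,(2^{20}d^3)^{JM}e^{-R^2/2k}$.*

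A fixed number of such layers therefore obeys the same bound $O(\sqrt{kM\log(d+1)})$ on its range.

## 4 Graphs of Maximal Range

**Theorem 5.** *There are absolute constants $b,C_0$ with the following property. Let $m\ge32$, $\theta\ge1$ and $k\ge C_0m\theta$ be integers, and suppose that $\theta=1$ or $d\ge2^{b\theta}$. Then some connected graph of maximum degree three, with at most $\sqrt k\,2^{C_0m\theta}$ nodes, has two labellings $\mathcal G,\mathcal G'$ such that:*

1. *$\mathcal G$ and $\mathcal G'$ are $R$-equivalent for some $R\ge\sqrt{km\theta}/C_0$;*
2. *some normalized $\boldsymbol\ell$ of degree at most $2^{b+1}m$ satisfies $\langle\boldsymbol\ell,\Psi(\mathcal G)\rangle\le-\frac45$ and $\langle\boldsymbol\ell,\Psi(\mathcal G')\rangle\ge\frac45$.*

**The Hidden State.** The branch nodes of the graph are matrices over $\mathbb F_2[t]$, reduced modulo a high power of $t$. The attribute at a matrix records $\theta$ values of a hidden linear map, evaluated on shifts of one column. Seen from any base point, a ball involves only columns of low polynomial degree. The hidden map is unrestricted in $\mathcal G$, while in $\mathcal G'$ it vanishes on high powers of $t$. Balls of radius $R$ cannot detect this restriction.

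**The Test.** The functional samples the walk at $m$ random times. In $\mathcal G$, most samples involve columns of well-separated degrees and are therefore independent. In $\mathcal G'$, the samples usually lie in a small set of strings, and the functional tests membership in that set. Subdividing the edges into paths of length about $\sqrt{k/(m\theta)}$ turns a radius of order $m\theta$ into one of order $\sqrt{km\theta}$.

## 5 Conclusion

For bounded, mean-pooled features of the simple random walk on sparse graphs, separation at range $R$ requires $kM\log(d+1)=\Omega(R^2)$, and Theorem 5 shows that this order cannot be improved. Recording the history of the walk does extend the range of a diffusion, but only by the square root of the tensor degree.

The constants in the example are very large, so it makes no prediction for the small parameters used in the experiments of [14]. The upper bounds use reversibility and do not cover the attention variant of that paper. The example uses time parametrization and a functional of unrestricted rank. We leave open whether either is necessary.

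## Appendix Outline

Appendix A proves Theorem 2, and Appendix B proves Theorem 3 and Corollary 4. Appendix C proves Theorem 5. Appendix D deduces Theorem 1. Auxiliary notation is local to each appendix.

## A The Coefficient Bound

Write $F=F_{\boldsymbol\ell}$ and $\varepsilon=1/(2d)$. We discard all tensors of degree above $M$.

**Lemma 6.** *If all coordinates of a complex sequence $\mathbf z$ have modulus at most $\varepsilon$, then $|F(\mathbf z)|\le3^M$.*

*Proof.* Write $\mathbf z=\mathbf u+\mathrm i\mathbf v$. For $s\in[-1,1]$ we have $\mathbf u+s\mathbf v\in K^{k+1}$, so $p(s)=F(\mathbf u+s\mathbf v)$ is bounded by one on $[-1,1]$. Bernstein's growth inequality for polynomials of degree at most $M$ gives $|p(\mathrm i)|\le(1+\sqrt2)^M$. ∎

**Lemma 7.** *Let $Q$ be a polynomial of degree at most $M$, in any number of variables. If $|Q(a)|\le1$ for all nonnegative integer vectors with $\|a\|_1\le M$, then $|Q(y)|\le(20e)^M$ whenever $\|y\|_1\le9M$.*

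*Proof.* Newton's formula reads $Q(y)=\sum_{\|a\|_1\le M}Q_a\prod_i\binom{y_i}{a_i}$, where $Q_a$ is the forward difference of order $a$ at zero. Thus $|Q_a|\le2^M$. Moreover, $|\binom{y_i}{a_i}|$ is at most the coefficient of $z^{a_i}$ in $(1-z)^{-|y_i|}$. Hence
$$
\sum_{\|a\|_1\le M}\prod_i\left|\binom{y_i}{a_i}\right|\le[z^M](1-z)^{-\|y\|_1-1}\le\frac{(10M)^M}{M!}\le(10e)^M.\qquad∎
$$

*Proof of Theorem 2.* If $k<4M$, there are at most $\binom{4dM+M}{M}\le(5ed)^M$ monomials. Lemma 6 and Cauchy's estimate bound each coefficient by $(6d)^M$, which suffices. Assume from now on that $k\ge4M$, and put $h=\lfloor k/(4M)\rfloor\ge k/(8M)$.

**Shapes.** Fix a monomial $\mathbf x^\alpha$ of degree at most $M$, and split the times that it involves into maximal runs of consecutive integers. Run $0$ is the run containing time $0$, and run $m+1$ is the run containing time $k$. Either may be empty, and no run contains both times because $k\ge M$. The remaining runs are numbered $1,\dots,m$ in order. Let $\beta_i$ be the list of exponents on run $i$, and call $(\beta_0,\dots,\beta_{m+1})$ the *shape* of the monomial.

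For an interior run with $s$ times, let $E_i(z)$ be the product of the factors $e^{\tau+\text{increment}}$ along $(0,z_1,\dots,z_s,0)$. It has $\lambda_i=s+1$ steps. If the initial run has $s$ times, put $E_0(z)=\tilde\varphi(z_1,\dots,z_s,0)$ and $\lambda_0=s$. If the final run has $s$ times, let $E_{m+1}(z)$ be the product along $(0,z_1,\dots,z_s)$, and put $\lambda_{m+1}=s$. Since $s+1\le\min\{2s,2^s\}$ for $s\ge1$,
$$
m\le\Lambda:=\sum_{i=0}^{m+1}\lambda_i\le2M,\qquad \lambda_1\cdots\lambda_m\le2^M .
$$
Let $Z_i$ be the coefficient of $z^{\beta_i}$ in $E_i(z)$. Setting the variables outside the runs to zero gives
$$
c_\alpha=\langle\boldsymbol\ell,\,Z_0e^{g_0\tau}Z_1e^{g_1\tau}\cdots Z_me^{g_m\tau}Z_{m+1}\rangle, \tag{3}
$$
where the gaps $g_i$ are nonnegative integers with sum $k-\Lambda$. The shape and the gaps determine the monomial.

**Repeating the Runs.** Take integers $\nu_i\ge1$ and $\gamma_i\ge0$ with
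$$
\lambda_0+\lambda_{m+1}+\sum_{i=1}^m\nu_i\lambda_i+\sum_{i=0}^m\gamma_i=k. \tag{4}
$$
Give each factor of
$$
E_0\,e^{\gamma_0\tau}\,\underbrace{E_1\cdots E_1}_{\nu_1}\,e^{\gamma_1\tau}\cdots\underbrace{E_m\cdots E_m}_{\nu_m}\,e^{\gamma_m\tau}\,E_{m+1}
$$
its own tuple of variables. This product is $\tilde\varphi$ of a sequence with $k$ steps.

Integrate each tuple over the torus on which all coordinates have modulus $\varepsilon$. For a copy of an interior $E_i$, use the density $1+2\operatorname{Re}(u_i\bar z^{\beta_i}\varepsilon^{-|\beta_i|})$ with respect to normalized Haar measure, where $|u_i|=\frac12$. This is a probability density, and it replaces the factor by $e^{\lambda_i\tau}+u_i\varepsilon^{|\beta_i|}Z_i$. For the two outer factors, use the weight $\bar z^{\beta_i}\varepsilon^{-|\beta_i|}$, which has modulus one and replaces $E_i$ by $\varepsilon^{|\beta_i|}Z_i$.

Applying $\boldsymbol\ell$ yields a polynomial in $u_1,\dots,u_m$, which Lemma 6 bounds by $3^M$. By Cauchy's estimate, its coefficient of $u_1\cdots u_m$ has modulus at most $2^m3^M$. Therefore
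$$
\big|\langle\boldsymbol\ell,\,Z_0e^{\gamma_0\tau}W_1(\nu_1)e^{\gamma_1\tau}\cdots W_m(\nu_m)e^{\gamma_m\tau}Z_{m+1}\rangle\big|\le\frac{(12d)^M}{\nu_1\cdots\nu_m}, \tag{5}
$$
where
$$
W_i(\nu)=\frac1\nu\sum_{j=0}^{\nu-1}e^{j\lambda_i\tau}Z_i\,e^{(\nu-1-j)\lambda_i\tau},\qquad W_i(1)=Z_i .
$$

**Extrapolation.** The sum $\sum_{j<\nu}j^p$ is a polynomial in $\nu$ of degree $p+1$ that vanishes at zero. Hence the component of $W_i(\nu)$ of tensor degree $p$ is a polynomial in $\nu$ of degree at most $p$. It follows that the pairing in (5) is a polynomial of total degree at most $M$ in $(\nu,\gamma)$.

Substitute
$$
\nu_i=1+\lfloor h/\lambda_i\rfloor(1+a_i),\qquad\gamma_{i-1}=hb_i\qquad(1\le i\le m),
$$
and let (4) define $\gamma_m$. This gives a polynomial $Q(a,b)$ of degree at most $M$. For nonnegative integer vectors with $\|a\|_1+\|b\|_1\le M$, we have $\gamma_m\ge k-2M-2hM\ge0$ and $\nu_i\ge h/\lambda_i$. At these points (5) gives $|Q|\le(24d)^Mh^{-m}$.

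By (3), $c_\alpha$ is the value of $Q$ at $a_i=-1$, $b_i=g_{i-1}/h$. This point has $\ell_1$ norm at most $m+k/h\le9M$. Lemma 7 now gives
$$
|c_\alpha|\le(480\,e\,d)^Mh^{-m}.
$$

**Counting.** A shape with $m$ interior runs belongs to $\binom{k-\Lambda+m}{m}\le k^m/m!$ monomials. Since $(k/h)^m/m!\le(8M)^m/m!\le(8e)^M$, their coefficients contribute at most $(3840\,e^2d)^M$ in total.

To specify a shape, list the linear factors of a monomial in time order. For each factor, record its coordinate and whether its time exceeds the previous one by zero, one, or more. For the first factor, record instead its coordinate and whether its time is zero. One further bit records whether the last time is $k$. There are thus at most $2\sum_{j\le M}(3d)^j\le(9d)^M$ shapes. Finally, $9\cdot3840\,e^2<2^{18}$. ∎

## B Proofs of the Locality Estimates

*Proof of Theorem 3.* Consider a monomial involving the times $t_1<\dots<t_m$, where $m\le M$, and put $t_0=0$. Its conditional expectation given $B_0$ is
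$$
P^{t_1-t_0}D_1P^{t_2-t_1}D_2\cdots P^{t_m-t_{m-1}}D_m\mathbf 1, \tag{6}
$$
where the $D_j$ are diagonal with entries in $[-1,1]$.

Let $T_s$ be the Chebyshev polynomials, and let $\xi$ be a sum of $t$ independent uniform signs. The identity $\cos^t\phi=\mathbb E\cos(\xi\phi)$ gives Carne's formula $P^t=\mathbb E\,T_{|\xi|}(P)$. Since $P$ is a self-adjoint contraction of $L^2(\pi)$, every $T_s(P)$ is a contraction. Thus (6) equals
$$
\mathbb E\big[T_{|\xi_1|}(P)D_1\cdots T_{|\xi_m|}(P)D_m\mathbf 1\big],
$$
where the $\xi_j$ are independent sums of $t_j-t_{j-1}$ signs. The vector inside the expectation has norm at most one.

Retain only the event $\sum_j|\xi_j|\le R$. Expanding the Chebyshev polynomials shows that the retained part is the conditional expectation of a polynomial in $L_0,\dots,L_R$ that does not depend on the graph.

Each of the $2^m$ sums $\sum_j\pm\xi_j$ consists of at most $k$ independent signs. By Hoeffding's inequality, the discarded event has probability at most $2^Me^{-R^2/2k}$. Summing over monomials with Theorem 2 proves (1).

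If the graph has $n$ nodes and average degree at most $\Delta$, then $\pi_i\ge1/(n\Delta)$. Cauchy–Schwarz gives $\frac1n\sum_i|v_i|\le\sqrt\Delta\,\|v\|_\pi$ for every $v$. Applying this to the error in (1) on both graphs proves (2). ∎

*Proof of Corollary 4.* Put $\Lambda=(2^{20}d^3)^M$. On $K^{k+1}$, the difference $|\mathbf x^\alpha-\mathbf y^\alpha|$ is bounded by a sum of at most $M$ terms $\|x_j-y_j\|_2$. Since $P$ is a contraction, Theorem 2 shows that a layer is Lipschitz in $L^2(\pi;\mathbb R^d)$ with constant $\sqrt d\,M(2^{18}d^2)^M\le\Lambda$.

Replace each functional by its approximation from (1). On any input with values in $K$, this changes the output of a layer by at most $\Lambda e^{-R^2/2k}$. The error after $J$ layers is therefore at most
$$
(\Lambda+\dots+\Lambda^J)e^{-R^2/2k}\le2\Lambda^Je^{-R^2/2k}.
$$
The modified output at a node depends only on its ball of radius $JR$. Pooling as in the previous proof gives the claim. ∎

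## C Details of the Construction

We prove Theorem 5. Set
$$
A=10^4,\quad b=2000A,\quad q=2^{b\theta},\quad N=150Am\theta,\quad r=\lfloor m\theta/8\rfloor,\quad\rho=r-\theta .
$$
Since $m\ge32$, we have $\rho\ge m\theta/16$. Let $\lambda$ be the largest odd integer with $Am\theta\lambda^2\le k$. If $C_0\ge601^2A$, then
$$
\lambda\ge601,\qquad Am\theta\lambda^2\le k\le2Am\theta\lambda^2. \tag{7}
$$
Put $R=\rho\lambda$. Then $R\ge\sqrt{km\theta}/(16\sqrt{2A})$.

### C.1 Tests as linear functionals

We need points $y_1,\dots,y_q\in K$ and polynomials $p_1,\dots,p_q$ of degree less than $2^{b+1}$ such that
$$
p_a\ge0\ \text{ on }K,\qquad\sum_ap_a=1,\qquad p_a(y_a)=1 .
$$
If $d\ge q$, take $y_a=e_a$, $p_a(x)=(x^{(a)})^2$ for $a\ge2$, and $p_1=1-\sum_{a\ge2}p_a$.

Otherwise $\theta=1$ and $q=2^b$. Take $y_a=\zeta_ae_1$, where the $\zeta_a$ are the zeros of the Chebyshev polynomial $T_q$. Fejér's interpolation polynomials [9],
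$$
p_a(x)=(1-\zeta_ax^{(1)})\left(\frac{T_q(x^{(1)})}{q\,(x^{(1)}-\zeta_a)}\right)^2,
$$
have degree at most $2q-1$ and satisfy all three conditions.

Given $\mathbf x\in K^{k+1}$, let $x(u)$, $u\in[0,k]$, be its linear interpolation. Draw $m$ independent uniform times. At each time $u$, independently draw a symbol $a$ with probability $p_a(x(u))$. We call these symbols *readings* and list them in time order.

For a set $\mathcal T$ of strings of length $m$, define
$$
F(\mathbf x)=2\,\mathbb P(\text{readings}\in\mathcal T)-1=\frac{2\,m!}{k^m}\sum_{a\in\mathcal T}\int_{0<u_1<\dots<u_m<k}\prod_{i=1}^mp_{a_i}(x(u_i))\,du-1. \tag{8}
$$
By Chen's identity, $\tilde\varphi(\mathbf x)$ is the signature of the path that runs straight from the origin to $(0,x_0)$ and then follows $(u,x(u))$. The coordinates of this path are signature functionals of degree one. Degrees add under products by the shuffle identity, and integration against $du$ raises the degree by one [10]. Hence $F=F_{\boldsymbol\ell}$ for a functional of degree at most $2^{b+1}m$. It is normalized by the first expression in (8).

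### C.2 The graphs

**The Group.** Let $v_1,v_2,v_3$ be the nonzero vectors of $\mathbb F_2^2$. Let $E_a$ be the linear map with $E_av_a=0$ and $E_av_{a'}=v_a$ for $a'\ne a$. Then $E_a^2=0$, so $\sigma_a=I+tE_a$ is an involution over $\mathbb F_2[t]$.

A word $w=a_1\cdots a_j$ in $\{1,2,3\}$ is *reduced* if consecutive letters differ. For such a word with $j\ge1$, the coefficient of $t^j$ in $\sigma_w=\sigma_{a_1}\cdots\sigma_{a_j}$ is $E_{a_1}\cdots E_{a_j}$. It sends $v_a$ to $v_{a_1}\neq0$ for each $a\ne a_j$. Thus no nonempty reduced word gives the identity, and distinct reduced words give distinct matrices. Since $\sigma_1v_1=v_1$, we also obtain
$$
\delta(w):=\deg(\sigma_wv_1)\in\{|w|-1,\ |w|\}. \tag{9}
$$

Let $U=(\mathbb F_2[t]/(t^{2N}))^2$, and let $\Gamma$ be the group generated by the $\sigma_a$ acting on $U$. Reduced words of length below $2N$ remain distinct, so $2^{2N-1}\le|\Gamma|\le2^{8N}$.

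Form the Cayley graph with edges $g\sim g\sigma_a$, and replace every edge by a path of length $\lambda$. Call the result $X$. As $\lambda$ is odd, each node has a unique nearest group element. This partitions $X$ into *cells* indexed by $\Gamma$, all of the same size, which lies between $\lambda$ and $2\lambda$.

**The Attributes.** Let $S$ be the space of $\mathbb F_2$-linear maps $U\to\mathbb F_2^b$, and let $S'$ be the subspace of maps that vanish on $t^rU$. Both spaces are invariant under $s\mapsto s\circ g$ for $g\in\Gamma$, and
$$
|S'|=2^{2br}\le q^{m/4}. \tag{10}
$$
Identify the $q$ symbols with $(\mathbb F_2^b)^\theta$, and define
$$
\omega_s(g)=\big(s(t^jgv_1)\big)_{0\le j<\theta}.
$$
Let $X_s$ be $X$ with the attribute $y_{\omega_s(g)}$ throughout the cell of $g$. For $s\in S$, let $s'\in S'$ agree with $s$ on vectors of degree below $r$. If $s$ is uniform on $S$, then $s'$ is uniform on $S'$. Put
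$$
\mathcal G_0=\bigsqcup_{s\in S}X_s,\qquad\mathcal G_0'=\bigsqcup_{s\in S}X_{s'} .
$$

To make these graphs connected, fix a node of degree two in the identity cell of $X$. In every copy, attach to this node a *tail*, which is a path of $R+1$ new nodes with attribute zero. Join the far ends of the tails in a cycle. The resulting graphs $\mathcal G,\mathcal G'$ have maximum degree three. Since $|S|=2^{4bN}$ and $\lambda\le\sqrt k$, they have at most $\sqrt k\,2^{C_0m\theta}$ nodes when $C_0$ is large enough.

**Local Equivalence.** A ball of radius $R=\rho\lambda$ in $X$, centred in the cell of $g$, meets only cells $g\sigma_w$ with $|w|\le\rho$. Their symbols are
$$
\omega_s(g\sigma_w)=\big((s\circ g)(t^j\sigma_wv_1)\big)_{0\le j<\theta}. \tag{11}
$$
By (9), they depend only on the restriction of $s\circ g$ to vectors of degree below $\rho+\theta=r$. This restriction is a uniformly random linear map, whether $s$ is uniform on $S$ or on $S'$.

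A ball of radius $R$ centred in one copy or on its tail contains no node of another copy of $X$. If it is centred on the tail, it meets its own copy only within distance $R$ of the attachment node. Hence, for each position of the centre, the multiset of labelled balls over all copies is the same in $\mathcal G$ and $\mathcal G'$. This proves part 1.

### C.3 The sampled walk

Let $\mathbb T$ be the three-regular tree of reduced words, with each edge subdivided into a path of length $\lambda$ and with cells defined as before. For each $g\in\Gamma$, the map $w\mapsto g\sigma_w$ extends to a covering $\mathbb T\to X$.

The walk on $\mathcal G_0$ can therefore be generated from three independent objects: a uniform $s\in S$, a uniform $g\in\Gamma$, and a simple random walk $(\hat B_j)$ on $\mathbb T$ started uniformly in the root cell. For $\mathcal G_0'$ we use $S'$ instead of $S$. The symbols are given by (11), where $s\circ g$ is uniform on the relevant space and independent of $\hat B$.

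Let $u_1,\dots,u_m$ be the unsorted reading times, and let $w_i$ be the cell of $\hat B_{\lfloor u_i\rfloor}$. We bound three bad events, each determined by $\hat B$ and these times.

**Too Many Moves.** Let $Y_j$ be the last branch node visited by time $j$, taken to be the root if there is none. Let $N_j$ count the changes of $Y$ up to time $j$, and let $z_j$ be the distance from $\hat B_j$ to $Y_j$.

From zero, $z_j$ moves to one. Otherwise it changes by a uniform sign, and it is reset to zero on reaching $\lambda$. Hence $z_j^2+\lambda^2N_j-j$ is a martingale. By (7), $\mathbb EN_k\le k/\lambda^2+1\le3Am\theta$. Markov's inequality gives $\mathbb P(N_k>N)\le\frac1{50}$.

**Unclean Readings.** Call reading $i$ *clean* if $\hat B_{\lfloor u_i\rfloor}$ and $\hat B_{\lfloor u_i\rfloor+1}$ lie in the same cell. A clean reading equals the symbol of that cell.

A fraction $1/\lambda$ of the edges of $X$ join different cells. The uniform measure on $X$ is at most $\frac32$ times the stationary measure, and this domination persists at all times. Each reading is thus unclean with probability at most $3/(2\lambda)$. The probability that more than $m/8$ readings are unclean is at most $12/\lambda\le\frac1{50}$.

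**Crowded Readings.** Call reading $i$ *crowded* if $|\delta(w_i)-\delta(w_j)|<\theta$ for some $j\ne i$.

The distance of $\hat B$ from the root is a birth-and-death chain with conductance $c_x=3\cdot2^{\lfloor x/\lambda\rfloor}$ between $x$ and $x+1$. The expected number of visits to $x$, from any starting point, is at most the total conductance at $x$ times the resistance from $x$ to infinity [11]. With $c_{-1}=0$, this is
$$
(c_{x-1}+c_x)\sum_{y\ge x}c_y^{-1}\le4\lambda .
$$
Given $w_i$, (9) shows that the condition $|\delta(w)-\delta(w_i)|<\theta$ allows at most $2\theta$ values of $|w|$. Each value corresponds to at most $\lambda$ distances from the root. The expected time spent in these cells from any moment onward is therefore at most $8\theta\lambda^2$.

Considering both time orders, two given readings are this close with probability at most $16\theta\lambda^2/k\le16/(Am)$. The expected number of crowded readings is at most $16m/A$. The probability that there are more than $m/8$ is at most $128/A\le\frac1{50}$.

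Let $\mathcal E$ be the event that none of the three bad events occurs. Then $\mathbb P(\mathcal E)\ge\frac{47}{50}$.

### C.4 Separation

**Few Strings Occur in $\mathcal G_0'$.** Let $\mathcal T$ be the set of strings of readings that can occur in $\mathcal G'_0$ on the event $\mathcal E$. Such a string is determined by:

- the map $s\circ g\in S'$, with at most $q^{m/4}$ choices by (10);
- the moves of $Y$, padded to length $N$, with $3^N$ choices;
- the nondecreasing numbers of moves made before the readings, with $\binom{N+m}m\le2^{N+m}$ choices;
- for each reading, either that it is unclean, or which of the four cells at or adjacent to the current $Y$ contains it, with $5^m$ choices;
- the values of the unclean readings, with at most $q^{m/8}$ choices.

Thus $|\mathcal T|\le6^N10^mq^{3m/8}$.

**These Strings Are Unlikely in $\mathcal G_0$.** Condition on a tree walk and reading times for which $\mathcal E$ holds. At least $3m/4$ readings are clean and uncrowded. For these readings, the vectors $t^j\sigma_{w_i}v_1$, $0\le j<\theta$, have pairwise distinct degrees $\delta(w_i)+j$. Since $|w_i|\le N+1$, these degrees are below $2N$. The vectors are therefore linearly independent in $U$.

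As $s\circ g$ is uniform on $S$, these readings are independent uniform symbols. Every string has conditional probability at most $q^{-3m/4}$. The conditional probability of $\mathcal T$ is at most
$$
6^N10^mq^{-3m/8}\le2^{m\theta(450A+4-750A)}\le\tfrac1{50}.
$$

**Restoring the Tails.** The walks on $\mathcal G$ and $\mathcal G_0$ can be coupled to agree unless the former starts on a tail or the latter visits an identity cell. The same holds for $\mathcal G'$ and $\mathcal G_0'$.

Starting on a tail has probability at most $(\rho+1)/|\Gamma|$. On $\mathcal E$, the tree walk visits at most $4(N+1)$ cells. Since $g$ is uniform and independent of it, each of them maps to the identity cell with probability $1/|\Gamma|$. These two contributions sum to less than $\frac1{50}$.

The readings therefore lie in $\mathcal T$ with probability at least $\frac{46}{50}$ in $\mathcal G'$, and at most $\frac5{50}$ in $\mathcal G$. The functional (8) proves part 2 of Theorem 5. ∎

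## D Proof of Theorem 1

**Upper Bound.** Suppose that $R$-equivalent graphs as in the definition of the range are separated with margin one, where $R\ge1$. Then $R<k$, since otherwise their $k$-step laws agree. Inequality (2) with $\Delta=3$ gives $R^2=O(kM\log(d+1))$.

The Carne–Varopoulos inequality [6, 11] states that
$$
P^t_{i,j}\le2\sqrt{\pi_j/\pi_i}\;e^{-\operatorname{dist}(i,j)^2/2t}.
$$
The walk thus reaches distance $R$ within $k$ steps with probability at most $2\sqrt3\,kn\,e^{-R^2/2k}$. The contribution of all other walks to a node feature is determined by the ball of radius $R$. Hence $1\le4\sqrt3\,kn\,e^{-R^2/2k}$. Since $n\ge k$, this gives $R^2=O(k\log n)$.

**Lower Bound.** With $b$ and $C_0$ from Theorem 5, put
$$
H=\left\lfloor\frac{\min\{k,\frac12\log_2n\}}{C_0}\right\rfloor,\qquad m_0=\left\lfloor\frac M{2^{b+1}}\right\rfloor,\qquad\theta_0=\max\left\{1,\left\lfloor\frac{\log_2d}b\right\rfloor\right\}.
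$$
Take $m=\min\{m_0,H\}$ and $\theta=\min\{\theta_0,\lfloor H/m\rfloor\}$. If $C$ is large enough, then $m\ge32$. Since $m\theta\le H$ and $\theta\le\theta_0$, Theorem 5 applies. Its graphs have at most $\sqrt k\sqrt n\le n$ nodes, and its functional has degree at most $M$.

If $\theta=\lfloor H/m\rfloor$, then $m\theta\ge H/2$. Otherwise $m=m_0$ and $\theta=\theta_0$, so $m\theta=\Omega(M\log(d+1))$. In both cases
$$
m\theta=\Omega\big(\min\{k,\ M\log(d+1),\ \log n\}\big),
$$
and the bound $R\ge\sqrt{km\theta}/C_0$ completes the proof. ∎
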